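# The Price of Nested Cells in Layered Lattice Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered lattice encoder quantizes its input to a fine lattice and derives all coarser descriptions from the result. We ask how close the layers can be to the sphere bound at the same time. For arbitrary chains of nested lattices, arbitrary translation-invariant cells and any number of layers, we determine the least average loss when each refinement carries at least 3/2 bits per dimension. With equal rates $R\ge 3/2$, this loss tends to $1/(1-4^{-R})$ as the number of layers grows. For $R<1$ that value is not optimal: a staggered construction does better, and its loss tends to $e/2$ as $R\to0$. For binary chains, the many-layer loss is exactly $4/3$ with one-bit steps and $\sqrt2$ with half-bit steps. Finally, if the cells need not be nested and the rates are bounded and at least one bit, any asymptotically optimal quantizers on a chain have asymptotically uncorrelated errors. Entropy coding and linear combining then remove the loss.

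**Index Terms:** Compress-and-forward, embedded quantization, entropy power, nested lattices, successive refinement.

## I. Introduction

Smirani, Kamoun, Sarkiss, Zaidi and Duhamel [1] proposed a layered compress-and-forward scheme for the two-way relay channel. The relay quantizes its observation to a fine lattice $\Lambda_0$, and then quantizes the result to a sublattice $\Lambda_1$. Both terminals receive the coarse description, and the stronger one also receives the refinement. The analysis in [1] uses the identity

$$Q_{\Lambda_1}(Q_{\Lambda_0}(\mathbf x))=Q_{\Lambda_1}(\mathbf x) \tag{1}$$

for nearest neighbor quantizers, so that each layer inherits the second moment of its own lattice.

This identity already fails for $2\mathbb Z\subset\mathbb Z$. One may still hope that other lattices, or other ways of grouping fine cells into coarse ones, make all layers nearly spherical. Unstructured codes for a Gaussian source can be optimal at every layer [2]. This paper asks what is lost when the layers are lattices and their cells are nested.

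Successively refinable lattice quantizers were designed in [3] and [4], and requantization of general Gaussian codebooks was studied in [5]. The closest work is that of Kaplan and Ordentlich [6], who cascade nearest neighbor quantizers along a chain $\Lambda,k\Lambda,k^2\Lambda,\dots$. They observe that (1) rarely holds, and they enclose the resulting codebook between two Voronoi codes. These works analyze particular constructions. To our knowledge, the only published converse that covers all chains and all cells is the sphere bound, applied to each layer separately.

Our main result is a converse for any number of layers which is attained in high dimension. It shows that, at rates of at least 3/2 bits, no choice of lattices and cells improves on the cascade on average. The difficulty is that the intermediate cells of the optimal cascade are themselves a constant factor away from the sphere bound. An argument that measures each lattice by its actual cell gives up this factor. We instead carry along the chain an auxiliary random vector, which is exactly uniform modulo the current lattice and is nearly Gaussian when the quantizer is nearly optimal.

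The vector is updated by comparing a sum with a difference. This device has a long history. It underlies the addition formula for theta functions, which Regev and Stephens-Davidowitz applied to lattice Gaussians [7], and the doubling argument of Geng and Nair [8]. Green, Manners and Tao [9] combine entropies of sums with reduction modulo 2.

Section II describes the model and determines when (1) holds. Section III proves the main result. Section IV treats lower rates, where we obtain exact answers for binary chains but only bounds in general. Section V considers cells that are not nested. Section VI gives numerical values, and Section VII concludes.

**Notations:** Logarithms are to base 2. Entropy and differential entropy are denoted by $H$ and $h$. For a random vector in $\mathbb R^n$,

$$\operatorname{Var}(\mathbf W)=\tfrac1n\mathbb E\|\mathbf W-\mathbb E\mathbf W\|^2,\qquad \mathcal N(\mathbf W)=\frac{2^{2h(\mathbf W)/n}}{2\pi e}.$$

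A lattice $\Lambda$ has Voronoi cell $\mathcal V(\Lambda)$, volume $V(\Lambda)$ and second moment per dimension $\sigma^2(\Lambda)$. We put $N(\Lambda)=V(\Lambda)^{2/n}/(2\pi e)$.

## II. System Model

Consider full-rank lattices $\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_L$ in $\mathbb R^n$. Write $N_j=N(\Lambda_j)$, and let

$$R_j=\tfrac1n\log[\Lambda_{j-1}:\Lambda_j]$$

be the refinement rates, so that $N_j=4^{R_j}N_{j-1}$. We make the following assumptions.

- **a.1** Layer $j$ uses a measurable map $Q_j:\mathbb R^n\to\Lambda_j$ with $Q_j(\mathbf x+\lambda)=Q_j(\mathbf x)+\lambda$ for $\lambda\in\Lambda_j$. Its cell $\mathcal P_j=Q_j^{-1}(\mathbf 0)$ is bounded.
- **a.2** The input $\mathbf Y$ is uniform modulo $\Lambda_L$. A uniform dither ensures this for any source.
- **a.3** The quantizer is *embedded*: $Q_j(\mathbf x)$ is a function of $Q_{j-1}(\mathbf x)$.

The encoder of [1] is the case $L=1$ with nearest neighbor maps in cascade.

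The error $\mathbf E_j=\mathbf Y-Q_j(\mathbf Y)$ is uniform on $\mathcal P_j$. The distortion is $D_j=\operatorname{Var}(\mathbf E_j)$, since the decoder can remove a constant bias. The asymptotic sphere bound is $D_j\ge N_j$, and we call $D_j/N_j$ the *loss* of layer $j$.

Let $\kappa_L(R)$ be the infimum of $\frac1{L+1}\sum_{j=0}^L D_j/N_j$ over all dimensions and all embedded quantizers with rates in $[R,R+\epsilon]$, in the limit $\epsilon\downarrow0$. The *many-layer loss* is $\kappa(R)=\liminf_{L\to\infty}\kappa_L(R)$.

### Fundamentals on Lattice Quantization

All random vectors below have finite second moments. We use three standard facts.

- If $\mathbf T$ is uniform modulo $\Lambda$, then so is its sum with any independent vector. Its density $f$ satisfies $\sum_\lambda f(\mathbf x+\lambda)=1/V(\Lambda)$ almost everywhere, whence
$$h(\mathbf T)=\log V(\Lambda)+H(\mathbf T\mid\mathbf T\bmod\Lambda). \tag{2}$$
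- We have $\mathcal N(\mathbf T)\le\operatorname{Var}(\mathbf T)$. Adding independent white Gaussian noise of variance $g$ increases $\mathcal N(\mathbf T)$ by at least $g$, by the entropy power inequality [10].
- For any $L$ and any positive rates, there are chains of growing dimension whose rates tend to the given ones and which satisfy $\sigma^2(\Lambda_j)/N_j\to1$ for every $j$ [11, Theorem 2]. We call such chains *good*.

**Lemma 1.** *Under a.1 to a.3, $\mathbf E_j=\mathbf E_{j-1}+\mathbf X_j$, where $\mathbf X_j$ is independent of $\mathbf E_{j-1}$ and uniform on a complete residue system $\mathcal A_j$ of $\Lambda_{j-1}/\Lambda_j$. With $P_0=D_0$ and $P_j=\operatorname{Var}(\mathbf X_j)$,*

$$D_j=P_0+\dots+P_j .$$

*Every bounded fundamental cell $\mathcal P_0$ and every choice of the $\mathcal A_j$ arise in this way.*

*Proof.* Write $Q_j=\varphi_j\circ Q_{j-1}$. The map $\varphi_j:\Lambda_{j-1}\to\Lambda_j$ commutes with translations by $\Lambda_j$. Such maps correspond bijectively to complete residue systems through $\mathcal A_j=\varphi_j^{-1}(\mathbf 0)$. The cell $\mathcal P_j$ is the disjoint union of the sets $\mathbf a+\mathcal P_{j-1}$, $\mathbf a\in\mathcal A_j$. ∎

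The next statement, which may be folklore, shows that (1) holds only for essentially scalar refinements. It is not used later.

**Proposition 1.** *Identity (1) holds almost everywhere if and only if there are orthogonal decompositions*

$$\Lambda_0=M\oplus\mathbb Z\mathbf v_1\oplus\dots\oplus\mathbb Z\mathbf v_r,\qquad \Lambda_1=M\oplus\mathbb Zk_1\mathbf v_1\oplus\dots\oplus\mathbb Zk_r\mathbf v_r$$

*with odd integers $k_i$.*

*Proof.* Sufficiency is checked coordinatewise. Conversely, let $\mathcal V=\mathcal V(\Lambda_0)$. By (1), the convex body $\mathcal V(\Lambda_1)$ equals $A+\mathcal V$ for a finite set $A\subset\Lambda_0$ containing $\mathbf 0$.

Suppose that $\mathbf a,\mathbf a+\mathbf v\in A$ and that their cells share a facet $F$. The lattice points whose cells contain a given $(n-2)$-face of $F$ form a Delaunay cell of a planar lattice, hence a triangle or a rectangle.

In the triangular case, two of the three cells together subtend an angle greater than $\pi$. Convexity then puts the third vertex in $A$. The translates of this triangle and of its negative tile a plane, and the same argument applies across every edge. This makes $A$ infinite, which is impossible.

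Thus every facet adjacent to $F$ has normal orthogonal to $\mathbf v$. It follows that $\mathbf a+\mathcal V$ is the right prism $F+[-1,0]\mathbf v$, so all facet vectors other than $\pm\mathbf v$ are orthogonal to $\mathbf v$.

Facet vectors generate $\Lambda_0$. Hence the vectors $\pm\mathbf v_1,\dots,\pm\mathbf v_r$ that occur in this way split off orthogonally. The cells of a convex union are connected through facets, so $A\subset\bigoplus_i\mathbb Z\mathbf v_i$. Therefore $\mathcal V(\Lambda_1)$ is the product of $\mathcal V(M)$ and a convex union of boxes. That union is a box centered at the origin, with an odd number of cells along each side. A lattice is determined by its Voronoi cell, which completes the proof. ∎

## III. Optimal Distortions for Arbitrary Chains

Put $D_j^*=N_0+\dots+N_j$.

**Theorem 1.** *Assume a.1 to a.3, with $R_1\ge1$ and $R_j\ge3/2$ for $j\ge2$. In every dimension, and for all weights $c_j\ge0$ with $c_j\ge4c_{j+1}$,*

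$$\sum_{j=0}^Lc_jD_j\ \ge\ \sum_{j=0}^Lc_jD_j^* . \tag{3}$$

*Conversely, every chain carries an embedded quantizer with $D_j\le\sum_{i\le j}\sigma^2(\Lambda_i)$ for all $j$. Thus good chains attain (3) asymptotically.*

The weights $c_j=1/N_j$ are admissible. Hence, for $R\ge3/2$,

$$\kappa_L(R)=\frac1{L+1}\sum_{j=0}^L\sum_{i=0}^j4^{-iR},\qquad \kappa(R)=\frac1{1-4^{-R}}. \tag{4}$$

An individual $P_j$ can be smaller than $N_j$. The proof shows that any such saving has been paid for at a finer layer. Section III-A gives the entropy inequality for one step, Section III-B iterates it, and Section III-C gives the construction.

### A. An Entropy Inequality

**Lemma 2.** *Let $\mathbf T$ be uniform modulo $\Lambda$. Let $\mathbf X$ be independent of $\mathbf T$ and take finitely many values in $\Lambda$. For at least one choice of sign,*

$$\mathcal N(2\mathbf T\pm\mathbf X)\ \ge\ 4\cdot2^{H(\mathbf X)/n}\sqrt{N(\Lambda)\,\mathcal N(\mathbf T)}. \tag{5}$$

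*Proof.* The vectors $\mathbf W^\pm=2\mathbf T\pm\mathbf X$ have the same residue $\mathbf S$ modulo $2\Lambda$. This residue is uniform and independent of $\mathbf X$. Given $\mathbf X$, it determines and is determined by $\mathbf T\bmod\Lambda$. The pair $(\mathbf W^+,\mathbf W^-)$ determines $(\mathbf T,\mathbf X)$. Hence

$$
\begin{aligned}
H(\mathbf W^+|\mathbf S)+H(\mathbf W^-|\mathbf S)&\ge H(\mathbf T,\mathbf X\mid\mathbf S)\\
&=H(\mathbf X)+H(\mathbf T\mid\mathbf T\bmod\Lambda)\\
&=H(\mathbf X)+h(\mathbf T)-\log V(\Lambda).
\end{aligned}
$$

By (2) for the lattice $2\Lambda$, we have $h(\mathbf W^\pm)=n+\log V(\Lambda)+H(\mathbf W^\pm|\mathbf S)$. Therefore

$$h(\mathbf W^+)+h(\mathbf W^-)\ge2n+\log V(\Lambda)+H(\mathbf X)+h(\mathbf T).$$

The larger of the two entropies satisfies (5). ∎

### B. Distortion Analysis

Define

$$\delta_j=\sum_{i=0}^j4^{\,j-i}(P_i-N_i),\qquad \tau_0=N_0,\qquad \tau_j=2N_j\quad(j\ge1).$$

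The assumptions on the rates say precisely that $\tau_{j-1}\le N_j/4$ for all $j\ge1$.

We construct vectors $\mathbf T_j$, uniform modulo $\Lambda_j$, such that

$$\mathcal N(\mathbf T_j)\ge\tau_j,\qquad\operatorname{Var}(\mathbf T_j)\le\tau_j+\delta_j. \tag{6}$$

The vector $\mathbf T_0=\mathbf E_0$ qualifies.

Given $\mathbf T_{j-1}$, add independent white Gaussian noise of variance $N_j/4-\tau_{j-1}$. The result $\mathbf T$ is uniform modulo $\Lambda_{j-1}$, and

$$\mathcal N(\mathbf T)\ge N_j/4,\qquad\operatorname{Var}(\mathbf T)\le N_j/4+\delta_{j-1}.$$

Take an independent copy of $\mathbf X_j$, and let $\mathbf T_j=2\mathbf T\pm\mathbf X_j$ with the sign given by Lemma 2. We check the three requirements.

1. The vector $2\mathbf T$ is uniform modulo $2\Lambda_{j-1}$, hence modulo $\Lambda_{j-1}$. The vector $\pm\mathbf X_j$ is uniform on $\Lambda_{j-1}/\Lambda_j$. Their sum is therefore uniform modulo $\Lambda_j$.
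2. Since $H(\mathbf X_j)=nR_j$, inequality (5) gives $\mathcal N(\mathbf T_j)\ge4\sqrt{N_j\cdot N_j/4}=2N_j$.
3. The variance satisfies $\operatorname{Var}(\mathbf T_j)\le N_j+4\delta_{j-1}+P_j=2N_j+\delta_j$.

This proves (6). Entropy power is at most variance, so

$$\sum_{i=0}^j4^{-i}(P_i-N_i)\ge0,\qquad j=0,\dots,L. \tag{7}$$

Now let $w_j=c_j+\dots+c_L$ and $w_{L+1}=0$. Then $w_j\ge4w_{j+1}$. By Lemma 1 and the relation $P_j-N_j=\delta_j-4\delta_{j-1}$, with $\delta_{-1}=0$,

$$\sum_jc_j(D_j-D_j^*)=\sum_jw_j(P_j-N_j)=\sum_j(w_j-4w_{j+1})\,\delta_j\ge0 .$$

This is (3).

### C. Achievable Distortions

Take $Q_0=Q_{\Lambda_0}$ and $\varphi_j(\lambda)=Q_{\Lambda_j}(\lambda+\mathbf u_j)$, with ties broken in a translation-invariant way. If $\mathbf u_j$ is drawn uniformly from $\mathcal V(\Lambda_{j-1})$, then $\mathbf X_j+\mathbf u_j$ is uniform on $\mathcal V(\Lambda_j)$. The average of $\operatorname{Var}(\mathbf X_j\mid\mathbf u_j)$ is therefore at most $\sigma^2(\Lambda_j)$, and some fixed $\mathbf u_j$ gives $P_j\le\sigma^2(\Lambda_j)$. Lemma 1 completes the proof of Theorem 1. ∎

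**Remark 1.** In the encoder of [1], the fine lattice is good, so $D_0/N_0\to1$. If the refinement rate satisfies $R_1\ge1$, then (7) gives

$$D_1\ge N_1+N_0-3(D_0-N_0)=(1+4^{-R_1}-o(1))N_1 .$$

The analysis in [1] takes this error variance to be $N_1$. The difference persists for every choice of sublattice and every rule for forming the common description from the fine one. This concerns the encoder only. It does not exclude achieving the rate region of [1] by other codes; layered random coding for that channel is treated in [12].

**Remark 2.** Let $S$ be a similarity of ratio $q\ge2\sqrt2$ with $S\Lambda\subset\Lambda$, and let $\mathcal A$ be any complete residue system of $\Lambda/S\Lambda$. Apply (7) to $\Lambda_j=S^j\Lambda$ and $\mathcal A_j=S^{j-1}\mathcal A$. The ratio $P_j/N_j$ is constant for $j\ge1$, and $\sum_j4^{-j}N_j$ diverges. Hence the uniform distribution on $\mathcal A$ has variance at least $N(S\Lambda)$. For these self-similar constellations, the sphere bound holds with no correction for discreteness.

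## IV. Refinement at Lower Rates

Formula (4) grows without bound as $R\to0$. The true loss does not.

**Theorem 2.** *For every $R>0$, with $q=2^R$,*

$$\max_{m\ge1}\frac{4q^m}{q^{2m}+3}\ \le\ \kappa(R)\ \le\ \min_{m\ge1}\frac{q^{m+1}}{m(q^2-1)}. \tag{8}$$

The upper bound with $m=1$ is the value in (4). The choice $m=2$ is strictly better when $R<1$, so Theorem 1 cannot be extended to all rates. The lower bound exceeds 1 for $R<3/2$. Together with (4), this gives $\kappa(R)>1$ at every rate. As $R\to0$, the two bounds tend to $2/\sqrt3$ and $e/2$.

The gap closes for the binary partition chains commonly used in lattice coding [13].

**Theorem 3.** *Assume a.1 to a.3.*

*(i) If $\Lambda_j=2\Lambda_{j-1}$ for all $j$, then $D_j\ge D_j^*$ for every $j$. The many-layer loss of this class is $4/3$.*

*(ii) Among chains with $R_j=1/2$ and $\Lambda_j=2\Lambda_{j-2}$ for all $j$, the many-layer loss is $\sqrt2$.*

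The constructions refine a fraction of the coordinates at a time, by a larger step. The converse in Theorem 3 uses a discrete form of Lemma 2.

### A. Staggered Refinement

Take a good chain $\Gamma_0\supset\Gamma_1\supset\cdots\supset\Gamma_{L+m-1}$ with rates slightly above $R$, and form $m$ orthogonal blocks of coordinates. Layer $j$ uses the lattices $\Gamma_j,\dots,\Gamma_{j+m-1}$, with $\Gamma_s$ placed in block $s\bmod m$. Passing to layer $j+1$ replaces $\Gamma_j$ by $\Gamma_{j+m}$. This has rate $R$ per dimension in the limit.

Within each block, use the quantizer of Section III-C. A block holding $\Gamma_s$ then has distortion at most $N(\Gamma_s)/(1-q^{-2m})$ in the limit. The value $N_j$ is the geometric mean of the $m$ numbers $N(\Gamma_s)$. The loss of every layer is therefore asymptotically at most

$$\frac1{q^{m-1}}\cdot\frac1m\sum_{s=0}^{m-1}\frac{q^{2s}}{1-q^{-2m}}=\frac{q^{m+1}}{m(q^2-1)}.$$

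For the lower bound in (8), apply Lemma 2 to $\mathbf T=\mathbf E_j$ and $\mathbf X=\mathbf X_{j+1}+\dots+\mathbf X_{j+m}$. This gives

$$3D_j+D_{j+m}\ge4\sqrt{N_jN_{j+m}}.$$

Divide by $N_j$ and sum over $j=0,\dots,L-m$. For rates in $[R,R+\epsilon]$ we obtain

$$(3+4^{m\epsilon}q^{2m})\sum_{j=0}^L\frac{D_j}{N_j}\ge4q^m(L+1-m).$$

Letting $\epsilon\to0$ and then $L\to\infty$ proves Theorem 2. ∎

### B. Binary Chains

**Lemma 3.** *Let $\mathbf A$ and $\mathbf B$ be independent and take finitely many values in $\Lambda$. Suppose that $\mathbf A$ is uniform on $\Lambda/2\Lambda$. Then $\mathbf A\pm\mathbf B$ are uniform on $\Lambda/2\Lambda$, and*

$$H(\mathbf A+\mathbf B)+H(\mathbf A-\mathbf B)\ge H(\mathbf A)+H(\mathbf B)+n, \tag{9}$$

$$\operatorname{Var}(\mathbf A)\ge4^{H(\mathbf A)/n}N(\Lambda). \tag{10}$$

*Proof.* The sum and the difference have the same residue $\mathbf S$ modulo $2\Lambda$, and $H(\mathbf S)=n$. The left side of (9) is thus at least $2n+H(\mathbf A,\mathbf B\mid\mathbf S)$, which equals the right side.

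Take $\mathbf B$ to be an independent copy of $\mathbf A$ and keep the better sign. This doubles the variance and adds at least $n/2$ to the entropy. After $r$ repetitions, add an independent vector uniform on $\mathcal V(\Lambda)$. Comparing entropy power with variance gives

$$2^r\,4^{H(\mathbf A)/n}N(\Lambda)\le2^r\operatorname{Var}(\mathbf A)+\sigma^2(\Lambda).$$

Let $r\to\infty$ to obtain (10). ∎

In case (i), inequality (10) for $\mathbf X_j$ reads $P_j\ge N_j$, so $D_j\ge D_j^*$. Section III-C, with a good lattice $\Lambda_0$, attains these values asymptotically.

In case (ii), fix $j\ge2$. The vector $\mathbf A=\mathbf X_{j-1}+\mathbf X_j$ is uniform on $\Lambda_{j-2}/2\Lambda_{j-2}$ and has entropy $n$. Let $\mathbf B$ be an independent copy of $\mathbf X_{j-1}$, which has entropy $n/2$. By (9), one of $\mathbf A\pm\mathbf B$ has entropy at least $5n/4$. By (10),

$$2P_{j-1}+P_j\ge4^{5/4}N_{j-2}=\sqrt2\,N_j .$$

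With $p_j=P_j/N_j$, this says $p_{j-1}+p_j\ge\sqrt2$. Lemma 1 gives

$$\sum_{j=0}^L\frac{D_j}{N_j}=\sum_{j=0}^L(2-2^{j-L})\,p_j\ \ge\ \sqrt2\sum_{\substack{2\le j\le L\\ j\text{ even}}}(2-2^{j-L})\ \ge\ \sqrt2\,(L-3).$$

For achievability, let $\Gamma$ be a good lattice. Take $\Lambda_0=\Gamma\oplus\sqrt2\,\Gamma$, $\Lambda_1=2\Gamma\oplus\sqrt2\,\Gamma$ and $\Lambda_j=2\Lambda_{j-2}$. The computation of Section IV-A, with $m=2$ and $q=\sqrt2$, gives loss at most $\sqrt2+o(1)$ at every layer. This proves Theorem 3. ∎

## V. Cells That Are Not Nested

We now drop a.3, so that each layer may quantize the input directly. The refinement data are still the differences

$$\mathbf X_j=Q_{j-1}(\mathbf Y)-Q_j(\mathbf Y)=\mathbf E_j-\mathbf E_{j-1},$$

but they no longer range over a single residue system. For $j\le i$, define

$$M_{j,i}=\Big(\sum_{l=j}^i\frac1{N_l}\Big)^{-1},\qquad \bar{\mathbf E}_{j,i}=M_{j,i}\sum_{l=j}^i\frac{\mathbf E_l}{N_l}.$$

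The vector $\bar{\mathbf E}_{j,i}$ is the error of a weighted mean of the reconstructions at layers $j,\dots,i$.

**Theorem 4.** *Fix $L$ and normalize $N_0=1$. Consider a sequence of quantizers satisfying a.1 and a.2, with bounded rates $R_j\ge1$ and with $D_j/N_j\to1$ for all $j$. Then the covariance per dimension of $\mathbf E_i$ and $\mathbf E_j$ tends to zero for $i\ne j$. Moreover,*

$$\operatorname{Var}(\bar{\mathbf E}_{j,L})=M_{j,L}+o(1),\qquad \frac1nH(\mathbf X_{j+1},\dots,\mathbf X_L)=\frac12\log\frac{N_L}{M_{j,L}}+o(1). \tag{11}$$

The theorem applies to the nearest neighbor quantizers of every good chain with such rates. For two layers, the refinement costs $\frac12\log(1+4^{R_1})$ bits rather than $R_1$. Linear combining lowers the distortion by exactly the corresponding amount, so the refinement is as efficient as in the Gaussian theory [2].

### A. Error Analysis

For $i<j$, the error $\mathbf E_i$ is a function of $\mathbf E_j$. Given $\mathbf E_{j-1}$, the error $\mathbf E_j$ is uniform on a translate of a complete residue system of $\Lambda_{j-1}/\Lambda_j$.

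Apply (7) to the pair $\Lambda_{j-1}\supset\Lambda_j$, the cell $\mathcal P_{j-1}$ and this residue system. The conditional variance of $\mathbf E_j$ is then at least $N_j-4(D_{j-1}-N_{j-1})$. Consequently

$$\operatorname{Var}\big(\mathbb E[\mathbf E_j\mid\mathbf E_{j-1}]\big)\le D_j-N_j+4(D_{j-1}-N_{j-1})\to0 .$$

Every $\mathbf E_i$ with $i<j$ is a function of $\mathbf E_{j-1}$, so the covariances tend to zero by the Cauchy–Schwarz inequality. This gives $\operatorname{Var}(\bar{\mathbf E}_{j,i})=M_{j,i}+o(1)$.

### B. Rate Analysis

The tuple $\mathbf X=(\mathbf X_{j+1},\dots,\mathbf X_L)$ is a function of $\mathbf E_L$, and $\mathbf E_L-\bar{\mathbf E}_{j,L}$ is a function of $\mathbf X$. Hence

$$H(\mathbf X)=h(\mathbf E_L)-h(\bar{\mathbf E}_{j,L}\mid\mathbf X)\ge\frac n2\log\frac{N_L}{M_{j,L}}-o(n).$$

For the upper bound, fix $i>j$ and put $K=N_i+M_{j,i-1}$, so that $K\ge4N_{i-1}$. The vector $\mathbf X_i$ differs from $\mathbf E_i-\bar{\mathbf E}_{j,i-1}$ by a function of $\mathbf X_{j+1},\dots,\mathbf X_{i-1}$. Its average conditional variance given these vectors is therefore at most $K+o(1)$.

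Let $\mathbf T$ be an independent copy of $\mathbf E_{i-1}$ plus white Gaussian noise of variance $K/4-N_{i-1}$. Then $\mathcal N(\mathbf T)\ge K/4$ and $\operatorname{Var}(\mathbf T)=K/4+o(1)$. Apply (5) to each conditional distribution of $\mathbf X_i$, bound the left side by the variance, and use concavity of the logarithm. We obtain

$$\frac1nH(\mathbf X_i\mid\mathbf X_{j+1},\dots,\mathbf X_{i-1})\le\log\frac{2K+o(1)}{2\sqrt{KN_{i-1}}}=\frac12\log\frac K{N_{i-1}}+o(1).$$

Since $K=N_iM_{j,i-1}/M_{j,i}$, the sum over $i=j+1,\dots,L$ telescopes to $\frac12\log(N_L/M_{j,L})+o(1)$. This proves Theorem 4. ∎

## VI. Numerical Results

The table gives the many-layer loss of embedded quantizers in decibels, from (4), (8) and Theorem 3.

| Rate $R$ (bits per dimension) | Arbitrary chains | Binary chains of Theorem 3 |
|---|---|---|
| 3 | 0.07 (exact) | |
| 2 | 0.28 (exact) | |
| 3/2 | 0.58 (exact) | |
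| 1 | between 0.58 and 1.25 | 1.25 (exact) |
| 1/2 | between 0.58 and 1.25 | 1.51 (exact) |
| $R\to0$ | between 0.62 and 1.33 | |

An ordinary scalar quantizer loses $\pi e/6$, or 1.53 dB. With the chain $\Lambda,2\Lambda,4\Lambda,\dots$ and many layers, high-dimensional lattices can recover only 0.28 dB of this. With half-bit binary steps, their loss is within 0.03 dB of the scalar value. At that rate, binary chains are strictly worse than the staggered construction with $m=3$.

## VII. Conclusion

We determined the least average loss of embedded lattice quantization, over all chains and all cells, for any number of layers with rates of at least 3/2 bits. We also determined the many-layer loss for binary chains with one-bit and half-bit steps. At bounded rates of at least one bit, the loss disappears if the cells are not required to be nested, the refinements are entropy coded and the layers are combined linearly.

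The exact value of $\kappa(R)$ for arbitrary chains with $R<3/2$ remains open. We conjecture that the upper bound in (8) is exact. This would extend the formula for $\kappa(R)$ in (4) down to $R=1$, and would make $e/2$ the price of arbitrarily fine refinement.
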